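# Response-Level Rewards Suffice at Any Response Length: Logarithmic Regret for Online Reinforcement Learning in LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning for large language models (LLMs) usually observes one scalar reward per response. This scalar is known to give an unbiased policy gradient. Unbiasedness does not say how many responses are needed to reach the optimal policy, or how that number grows with the response length $T$.

We answer these questions for KL-regularized training under one structural assumption: the optimal policy is an autoregressive softmax over $d$ known features. Our *Length-Free Learning Theorem* gives a polynomial-time algorithm that receives one noisy reward for each of $K$ adversarially chosen prompts. With KL coefficient $\beta$, its regret is

$$O\Big(\frac d\beta\log K\Big)+\tilde O\Big(\frac{d^3}{\beta^2}\Big).$$

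The second term does not depend on $K$. The response length enters only through logarithms. The vocabulary size and the coverage of the base model do not enter at all. The first term is optimal even for learners that observe token-level rewards, and the factor $\beta^{-2}$ in the second is necessary up to logarithms.

## 1 Introduction

Reinforcement learning (RL) is now a standard stage of LLM post-training. PPO [2], GRPO [3], RLOO [4] and ReMax [5] all train on a reward that arrives after the response is complete. Methods such as RTO [6] and PRIME [7] construct token-level rewards, on the grounds that one number cannot assign credit to thousands of decisions.

He, Xia, Zhou and Wei [1] argue that the response-level reward is all one needs. Their Trajectory Policy Gradient Theorem shows that it yields the same expected gradient as the unknown token-level rewards. However, an unbiased gradient estimate can be zero for exponentially many samples (Remark 1). Whether response-level rewards suffice for efficient *learning* is therefore a separate question. Existing answers fall into two groups.

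The first group relies on coverage [8, 9, 10, 11]. Its guarantees scale with a coefficient that measures how well one distribution covers the relevant state-action pairs. In an LLM the last state-action pair is the entire response, so this coefficient can be exponential in $T$.

The second group relies on the structure of the model. The closest result is due to Foster, Mhammedi and Rohatgi [12]. They learn an autoregressive softmax policy with a number of rewards polynomial in the dimension, the length and the inverse accuracy. Their method returns to stored prefixes and queries the reward there many times. A polynomial cost in $T$ leaves open the main concern about credit assignment, which is that longer responses need more feedback.

We show that, up to logarithms, they do not. Our contributions have three parts.

**Length-Free Learning Theorem:** If the optimal policy is an autoregressive softmax over known features, one reward per prompt gives regret $O(d\beta^{-1}\log K)+\tilde O(d^3\beta^{-2})$. We need no coverage condition, critic, repeated prompt or decomposition of the reward over tokens. To our knowledge, this is the first coverage-free guarantee for this class that is polylogarithmic in $T$, and the first logarithmic regret bound for it in polynomial time.

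**Lower bounds:** The term $d\beta^{-1}\log K$ cannot be improved, even with token-level rewards. A start-up cost of order $\beta^{-2}$, up to logarithms, is also unavoidable. It is already present at length $O(\log(1/\beta))$.

**A critic-free algorithm:** **Pro**bed **P**olicy **O**ptimization (ProPO) takes preconditioned policy gradient steps. In a bounded number of rounds it branches from a prefix to build an informative response. A martingale argument shows that this limited exploration controls the nonlinearity of an entire response, whatever its length.

## 2 RL Basics for LLMs

### 2.1 Problem Formulation

A prompt $x$ is answered by a response $y=(a_1,\dots,a_T)$ over a vocabulary of size $A$. The state at position $t$ is $s_t=(x,a_1,\dots,a_{t-1})$. We are given a base model $\pi_{\rm ref}$ and consider only tokens to which it gives positive probability. Shorter responses are padded with a forced token.

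The unknown response-level reward is $\mathrm{RM}(x,y)\in[0,1]$. It may be a discounted sum of token-level rewards, as in [1], but we never use such a decomposition. For $\beta\in(0,1]$, the objective is

$$J_x(\pi)=\mathbb E_{y\sim\pi(\cdot|x)}\mathrm{RM}(x,y)-\beta\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big).$$

Its maximum is $v(x)=\beta\ln\mathbb E_{\pi_{\rm ref}}e^{\mathrm{RM}(x,y)/\beta}\in[0,1]$. The maximizer $\pi^*$ satisfies

$$\pi^*(y|x)=\pi_{\rm ref}(y|x)\,e^{(\mathrm{RM}(x,y)-v(x))/\beta},\qquad v(x)-J_x(\pi)=\beta\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi^*(\cdot|x)\big).\tag{1}$$

Given known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$, define

$$\pi_\theta(a|s)\propto\pi_{\rm ref}(a|s)\,e^{\langle\theta,\phi(s,a)\rangle}.$$

The features may depend on the whole prefix in any way. Training the output layer of a transformer is an example.

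**Assumption (realizability).** $\pi^*=\pi_{\theta^*}$ for some $\theta^*$ with $\|\theta^*\|_2\le L$, where $L\ge1$ is known.

The reward is not linear in $\theta^*$. By (1), it contains one log-normalizer for each of the $T$ positions.

Learning proceeds in rounds. In round $k$ the learner holds a policy $\pi_k$ and receives a prompt $x_k$, which may depend arbitrarily on the past. It draws a response from $\pi_k$. It either submits that response or replaces it with an exploratory one, called a *probe*. It then observes one number $R_k\in[0,1]$, whose conditional mean is the reward of the submitted response. Each probe is charged the full reward range:

$$\mathrm{Reg}_K=\sum_{k=1}^K\big(v(x_k)-J_{x_k}(\pi_k)\big)+\#\{\text{probes in rounds }1,\dots,K\}.\tag{2}$$

Generating text without submitting it costs computation but reveals no reward.

### 2.2 Policy Gradient Methods

For the current parameter $\theta$, the scores of a token and of a segment are

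$$\psi(s,a)=\phi(s,a)-\mathbb E_{a'\sim\pi_\theta(\cdot|s)}\phi(s,a'),\qquad \Psi_{i:j}(y)=\sum_{t=i}^j\psi(s_t,a_t).$$

Empty sums are zero. Thus $\Psi_{1:T}(y)=\nabla_\theta\ln\pi_\theta(y|x)$, and REINFORCE-type methods move along this vector multiplied by a centered reward. Under $\pi_\theta$, the partial sums $\Psi_{i:j}$ form a martingale in $j$.

**Remark 1.** Unbiased gradients are not enough, even under realizability. Take two tokens, a uniform base model, $T\ge3$, $\beta=1/(2T)$ and $\mathrm{RM}=\mathbf 1\{y=1^T\}$. The assumption holds with $d=1$, $\phi(s,a)=\beta\ln\frac{\pi^*(a|s)}{\pi_{\rm ref}(a|s)}$ and $\theta^*=2T$. The base model is more than $1/2$ below optimal.

Consider a method that samples from its current policy and stays at $\pi_{\rm ref}$ while all rewards are zero, as GRPO and RLOO do. With probability at least $0.9$, it has not moved after $2^T/10$ responses. On the same instance, our theorem gives regret $O(T\log K)+\tilde O(T^2)$.

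## 3 Length-Free Learning Theorem and ProPO

This section develops the algorithm together with its analysis. Fix a failure probability $\delta\in(0,1)$ and write $\|z\|_M=\sqrt{z^\top Mz}$. Table 1 lists the notation.

| Symbol | Meaning |
|---|---|
| $\iota=1000\ln\frac{2dTL}{\beta\delta}$ | Logarithmic factor, at least $693$ |
| $\alpha=5\sqrt{d\iota}/\beta$ | Confidence radius |
| $\rho=\beta/(120\,d\iota^2)$ | Uncertainty threshold |
| $w=2\alpha\rho=1/(12\sqrt{d\iota^3})$ | Logit accuracy, with $w^2<10^{-10}$ |
| $N=8d\iota/\rho^2=115200\,d^3\iota^5/\beta^2$ | Bound on the number of probes |
| $\Lambda$ | Positive definite design matrix of the probes |
| $\lVert z\rVert_\circ=\lVert z\rVert_{\Lambda^{-1}}/\rho$ | Uncertainty of a direction $z$ |
| $\Delta=\theta^*-\theta$ | Error of the current parameter |
| $\kappa(s)$ | Next-token divergence $\mathrm{KL}(\pi_\theta(\cdot\mid s)\,\Vert\,\pi^*(\cdot\mid s))$ |

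*Table 1: Symbols used in this section. The first five do not depend on $K$ or $A$.*

Call $(\theta,\Lambda)$ *calibrated* if $\|\Delta\|_\Lambda\le2\alpha$. By Cauchy–Schwarz, calibration implies

$$|\langle\Delta,z\rangle|\le w\|z\|_\circ\quad\text{for all }z.\tag{3}$$

### 3.1 Main theory

Every round forms two responses $y^+,y^-$ to the prompt, draws a fair sign $\sigma$, and submits only $y^\sigma$. From the observed reward $R$ it computes

$$z=\Psi_{1:T}(y^+)-\Psi_{1:T}(y^-),\qquad e=\frac{\sigma(2R-1)}\beta-\ln\frac{\pi_\theta(y^+|x)}{\pi_{\rm ref}(y^+|x)}+\ln\frac{\pi_\theta(y^-|x)}{\pi_{\rm ref}(y^-|x)}.\tag{4}$$

**Lemma 1.** *However the pair is chosen,*

$$e=\langle\Delta,z\rangle+b+\xi,\qquad b=\sum_{t=1}^T\kappa(s_t^-)-\sum_{t=1}^T\kappa(s_t^+).$$

*Given the past and the pair, $\xi$ has mean zero and lies in an interval of length $2/\beta$. Moreover, if $|\langle\Delta,\psi(s,a)\rangle|\le1$ for all $a$, then*

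$$0\le\kappa(s)\le\mathbb E_{a\sim\pi_\theta(\cdot|s)}\langle\Delta,\psi(s,a)\rangle^2.\tag{5}$$

*Proof.* The softmax form gives

$$\ln\frac{\pi^*(a|s)}{\pi_\theta(a|s)}=\langle\Delta,\psi(s,a)\rangle-\ln\mathbb E_{a'\sim\pi_\theta(\cdot|s)}e^{\langle\Delta,\psi(s,a')\rangle}.$$

Averaging over $a\sim\pi_\theta(\cdot|s)$ shows that the last logarithm equals $\kappa(s)$. Then (5) follows from $e^u\le1+u+u^2$ for $|u|\le1$. Summing over positions and using (1),

$$\frac{\mathrm{RM}(x,y)}\beta-\ln\frac{\pi_\theta(y|x)}{\pi_{\rm ref}(y|x)}=\frac{v(x)}\beta+\langle\Delta,\Psi_{1:T}(y)\rangle-\sum_t\kappa(s_t).$$

Subtract this identity for $y^-$ from the one for $y^+$. Finally, $\sigma(2R-1)$ lies in $[-1,1]$ and has conditional mean $\mathrm{RM}(x,y^+)-\mathrm{RM}(x,y^-)$. ∎

One reward is thus a linear measurement of $\Delta$, with a bias $b$ that sums over all positions. Bounding the terms of $b$ separately would cost a factor $T$. The following stopping rule avoids that cost. A *completion* of a state is a response obtained by sampling the remaining tokens from $\pi_\theta$.

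**Definition 1.** Let $q(s)=\mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\psi(s,a)\|_\circ^2$ and $q_{i:j}=\sum_{t=i}^jq(s_t)$.

- A nonterminal state $s$ is *novel* if $\|\psi(s,a)\|_\circ>3$ for some $a$.
- A completion of $s_i$ raises an *alarm* at position $t\in\{i,\dots,T+1\}$ if $s_t$ is novel, or if some $j$ with $i\le j<t$ satisfies both $q_{j:t-1}\le50$ and $\|\Psi_{j:t-1}\|_\circ>2$.
- A position $t\in\{i,\dots,T\}$ is *live* if there is no alarm at or before $t$. This is determined by $s_t$.
- The *guarded policy* starts at $s_1$, follows $\pi_\theta$ at live positions, and follows $\pi_{\rm ref}$ afterwards.

**Lemma 2.** *Consider a completion of any state, and let $Q=\sum_{t\text{ live}}q(s_t)$. Then $\mathbb Ee^{Q/100}\le2$. Define also*

$$X=\sum_{t\text{ live}}\langle\Delta,\psi(s_t,a_t)\rangle,\qquad D=\sum_{t\text{ live}}\kappa(s_t),\qquad V=\mathbb EX^2.$$

*If $(\theta,\Lambda)$ is calibrated, then*

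$$\mathbb EX=0,\qquad\mathbb ED\le V,\qquad\mathbb ED^2\le100w^2V,\qquad\mathbb EX^4\le9000w^2V.$$

*Proof.* Let $Q_t$ be the part of $Q$ from positions $t$ onward. We first show by backward induction that

$$\mathbb E[Q_t\mid s_t]\le50.\tag{6}$$

This is trivial if $t$ is not live. Otherwise, let $n>t$ be the first position that is not live or satisfies $q_{t:n-1}\ge50$. Position $T+1$ counts as not live.

Position $n-1$ is live and $q_{t:n-2}<50$, so $\|\Psi_{t:n-2}\|_\circ\le2$. The state $s_{n-1}$ is not novel, so $\|\Psi_{t:n-1}\|_\circ\le5$. The norm $\|\cdot\|_\circ$ comes from an inner product, and martingale increments are orthogonal. Hence

$$\mathbb E[q_{t:n-1}\mid s_t]=\mathbb E[\|\Psi_{t:n-1}\|_\circ^2\mid s_t]\le25.$$

The remainder $Q_n$ is nonzero only if $q_{t:n-1}\ge50$, which has probability at most $1/2$ by Markov's inequality. The induction hypothesis gives $\mathbb E[Q_t\mid s_t]\le25+50/2$, proving (6).

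For an integer $m\ge1$, telescoping gives

$$Q_t^m\le m\sum_{j\ge t,\ j\text{ live}}q(s_j)\,Q_j^{m-1}.$$

Condition each term on $s_j$ and induct on $m$. This yields $\mathbb E[Q_t^m\mid s_t]\le m!\,50^m$. Summing the exponential series gives $\mathbb Ee^{Q/100}\le2$.

Now assume calibration. Let $\epsilon_t=\langle\Delta,\psi(s_t,a_t)\rangle\mathbf 1\{t\text{ live}\}$ and $\nu_t=\mathbb E[\epsilon_t^2\mid s_t]$. The $\epsilon_t$ are martingale differences, so $\mathbb EX=0$ and $V=\mathbb E\sum_t\nu_t$. By (3) and (6),

$$|\epsilon_t|\le3w,\qquad\mathbb E\Big[\sum_{j\ge t}\nu_j\,\Big|\,s_t\Big]\le50w^2.$$

By (5), $0\le D\le\sum_t\nu_t$. Therefore $\mathbb ED\le V$ and

$$\mathbb ED^2\le2\,\mathbb E\sum_t\nu_t\sum_{j\ge t}\nu_j\le100w^2V.$$

Burkholder's inequality [13] states that $\mathbb E(\sum_t\epsilon_t)^4\le81\,\mathbb E(\sum_t\epsilon_t^2)^2$ for any martingale differences. Here

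$$\mathbb E\Big(\sum_t\epsilon_t^2\Big)^2=\mathbb E\sum_t\epsilon_t^2\Big(\epsilon_t^2+2\sum_{j>t}\epsilon_j^2\Big)\le109w^2V,$$

and $81\cdot109<9000$. ∎

Before an alarm, the bias is therefore much smaller than the signal in mean square, at every length. We next show that an alarm can always be turned into an informative pair with small bias.

Call position $t\le T$ of a response *marked* if $s_t$ is novel or $\|\Psi_{t:T}\|_\circ>1$. At a novel state there are tokens $a,a'$ with $\|\phi(s,a)-\phi(s,a')\|_\circ>3$, because $\psi(s,a)$ is an average of such differences. Call these tokens *witnesses*.

**PairSearch.** The input is the prefix $s_\tau$ at which a completion of $s_1$ first raised an alarm.

1. Draw completions $y$ of $s_\tau$ until the last marked position $t$ of $y$ satisfies $q_{t+1:T}(y)\le\iota$.
2. Repeat the following trial, where $s_t$ is the state of the current $y$.
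   - If $s_t$ is novel, take witnesses $a,a'$ and draw completions $y^+$ of $(s_t,a)$ and $y^-$ of $(s_t,a')$. Otherwise, set $y^+=y$ and draw a completion $y^-$ of $s_t$.
   - Let $t^\pm$ be the last marked position of $y^\pm$ after $t$, or $t$ if there is none.
   - If $q_{t^\pm+1:T}(y^\pm)>\iota$ for either sign, discard the trial.
   - Otherwise, if $t^\pm>t$ for some sign, replace $(y,t)$ by that $(y^\pm,t^\pm)$.
   - Otherwise, return $(y^+,y^-)$ if the vector $z$ in (4) has $\|z\|_\circ\ge1/2$.

**Lemma 3.** *PairSearch uses no rewards and draws $O(T)$ completions in expectation. Its output satisfies $\|z\|_\circ\ge1/2$. If $(\theta,\Lambda)$ is calibrated, it also satisfies $|b|\le w^2\iota$.*

*Proof.* Call a completion *tame* if $q_{j:T}\le\iota-50$ for every sampled position $j$ with no mark at or after $j$.

Suppose there is no mark at or after $j$. Every segment score from $j$ onward is then a difference of two suffix scores of norm at most $1$. So the response, viewed as a completion of $s_j$, raises no alarm, and $q_{j:T}$ equals the variable $Q$ of Lemma 2. A union bound over $j$ shows that a completion fails to be tame with probability at most

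$$2Te^{-(\iota-50)/100}<1/100.$$

*Step 1.* If $s_\tau$ is novel, then $\tau$ is marked. Otherwise some $j<\tau$ has $q_{j:\tau-1}\le50$ and $\|\Psi_{j:T}-\Psi_{\tau:T}\|_\circ>2$, so $j$ or $\tau$ is marked. In both cases the last mark $t$ exists and $q_{t+1:\tau-1}\le50$. Every tame completion therefore ends Step 1.

*Step 2.* The current $y$ always has its last mark at $t$ and satisfies $q_{t+1:T}(y)\le\iota$. Hence a trial whose fresh completions are tame is not discarded. We show that each trial returns or increases $t$ with probability at least $1/25$.

Suppose $s_t$ is novel. If neither completion has a mark after $t$, then $\|z\|_\circ>3-1-1$. So every trial with two tame completions makes progress.

Suppose $s_t$ is not novel. Then $\|\Psi_{t:T}(y)\|_\circ>1$. Choose a linear functional $\ell$ with $|\ell(\cdot)|\le\|\cdot\|_\circ$ and $\ell(\Psi_{t:T}(y))>1$. Consider the martingale $M_j=\ell(\Psi_{t:j-1}(y^-))$ for $j\ge t$. Stop it when $s_j$ is novel, $M_j<-5$, or $j=T+1$. The stopped value has mean zero and is at least $-8$.

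If $y^-$ has no mark after $t$, it meets no novel state, and $|M_j|\le3+2$ throughout. The martingale then runs to the end. If in addition $\|z\|_\circ<1/2$, its final value exceeds $1/2$. By Markov's inequality, these two events occur together with probability at most $8/8.5=16/17$. The trial thus makes progress with probability at least $1/17-1/100>1/25$.

Since $t$ increases fewer than $T$ times, the expected number of trials is at most $25T$.

*Bias.* The returned responses share $s_1,\dots,s_t$, so those terms of $b$ cancel. Their later states are not novel. By (3) and (5), each remaining sum lies between $0$ and $w^2q_{t+1:T}(y^\pm)\le w^2\iota$. ∎

We can now define ProPO. It starts from $\theta=0$, $h=0$ and $\Lambda=F=L^{-2}I$. Its policy $\pi_k$ is the guarded policy for the current $(\theta,\Lambda)$. On each prompt it draws two independent completions $y^\pm$ of $s_1$, called drafts.

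In an **ordinary round**, neither draft raises an alarm. ProPO computes (4) for the drafts and updates, in this order,

$$F\leftarrow F+zz^\top,\qquad\theta\leftarrow\theta+F^{-1}ze.\tag{7}$$

In a **probe round**, some draft raises an alarm. ProPO replaces the drafts by the output of PairSearch, computes (4), and updates

$$\Lambda\leftarrow\Lambda+zz^\top,\qquad h\leftarrow h+z\big(e+\langle\theta,z\rangle\big).\tag{8}$$

Every round ends by projecting $\theta$, in the norm $\|\cdot\|_F$, onto

$$\mathcal E=\{\theta':\|\theta'-\Lambda^{-1}h\|_\Lambda\le\alpha\}.$$

Thus $\theta\in\mathcal E$ at the start of each round, and $(\theta,\Lambda)$ is calibrated whenever $\theta^*\in\mathcal E$.

The draft $y^\sigma$, continued by $\pi_{\rm ref}$ from its first alarm, is a sample of $\pi_k$. An ordinary round submits that sample unchanged, as the protocol requires.

**Lemma 4.** *There are at most $N$ probe rounds in total. The event $\mathcal G$ that $\theta^*\in\mathcal E$ at all times has probability at least $1-\delta$.*

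*Proof.* Since $\|z\|_2\le4T$, after $n\le2N$ probes we have

$$\ln\det(L^2\Lambda)\le d\ln(1+32NT^2L^2)\le d\Big(16+3\ln\frac{dTL}\beta+5\ln\iota\Big)\le d\iota.\tag{9}$$

By Lemma 3, each probe increases the left side by at least $\ln(1+\rho^2/4)\ge\rho^2/8$. Taking $n=\lfloor N\rfloor+1$ would contradict (9).

Index the probes by $j$. Lemma 1 gives

$$\Lambda^{-1}h-\theta^*=\Lambda^{-1}\Big(-L^{-2}\theta^*+\sum_jz_j\xi_j+\sum_jz_jb_j\Big).\tag{10}$$

We use the self-normalized bound [14, Theorem 1]. For predictable $z_j$ and conditionally $\beta^{-1}$-sub-Gaussian $\xi_j$, it states that with probability at least $1-\delta$, at all times,

$$\Big\|\sum_jz_j\xi_j\Big\|_{\Lambda^{-1}}^2\le\beta^{-2}\big(\ln\det(L^2\Lambda)+2\ln(1/\delta)\big).$$

It applies by Lemma 1 and Hoeffding's lemma. On this event, the first two terms of (10) have total $\Lambda$-norm at most $1+\sqrt{2d\iota}/\beta\le0.483\alpha$.

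Now induct over the probes. Initially $\theta^*\in\mathcal E$. If this held before each probe so far, Lemma 3 gives $|b_j|\le w^2\iota$ for all of them. Since $\Lambda\succeq\sum_jz_jz_j^\top$,

$$\Big\|\sum_jz_jb_j\Big\|_{\Lambda^{-1}}\le\Big(\sum_jb_j^2\Big)^{1/2}\le\sqrt N\,w^2\iota=\frac{\sqrt8}6\,\alpha\le0.472\alpha.$$

The total is below $\alpha$, so $\theta^*$ remains in $\mathcal E$. ∎

**Lemma 5.** *Condition on the past and on $x_k$, and suppose $\theta^*\in\mathcal E$ at the start of round $k$. Let $p$ be the probability that this is a probe round. Let $\Phi$ and $\tilde\Phi$ be the values of $\|\theta^*-\theta\|_F^2$ at the start of the round and just before its projection. Let $\lambda=z^\top F^{-1}z$, with the updated $F$, in an ordinary round, and let $\lambda=0$ otherwise. Then*

$$v(x_k)-J_{x_k}(\pi_k)\le\beta(\Phi-\mathbb E\tilde\Phi)+2p+\frac{15}\beta\,\mathbb E\lambda.$$

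*Proof.* Let $X^\pm$, $D^\pm$ and $V$ be the quantities of Lemma 2 for the two drafts.

Rewards lie in $[0,1]$, so by (1) the laws of the remaining tokens from any prefix satisfy $\pi^*\ge e^{-1/\beta}\pi_{\rm ref}$. Following $\pi_{\rm ref}$ after an alarm therefore adds at most $1/\beta$ to the divergence from $\pi^*$. The chain rule for KL and Lemma 2 give

$$v(x_k)-J_{x_k}(\pi_k)\le\beta\,\mathbb ED^++p\le\beta V+p.\tag{11}$$

Put $U=X^+-X^-$ and $B=D^--D^+$. By independence and Lemma 2,

$$\mathbb EU^2=2V,\qquad\mathbb EU^4\le144000w^2V,\qquad\mathbb EB^2\le200w^2V.$$

Let $O$ be the indicator of an ordinary round. If $O=0$, then $\tilde\Phi=\Phi$. If $O=1$, all positions are live, so $\langle\Delta,z\rangle=U$ and $e=U+B+\xi$. Expanding (7) gives

$$\tilde\Phi-\Phi=U^2-2eU+\lambda e^2=-U^2-2BU-2\xi U+\lambda e^2.$$

The term $\xi U$ has mean zero given the drafts. Since $\lambda\le1$, $|\xi|\le2/\beta$ and $U^2\le1+U^4$, the other terms satisfy

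$$-OU^2\le-U^2+(1-O)+U^4,\qquad2|BU|\le\tfrac14U^2+4B^2,\qquad\lambda e^2\le\frac{15\lambda}{\beta^2}+3U^4+3B^2.$$

Taking expectations and using $w^2<10^{-10}$,

$$\mathbb E\tilde\Phi-\Phi\le-\tfrac32V+4\,\mathbb EU^4+7\,\mathbb EB^2+p+\frac{15}{\beta^2}\mathbb E\lambda\le-V+p+\frac{15}{\beta^2}\mathbb E\lambda.$$

Substitute the resulting bound on $V$ into (11) and use $\beta\le1$. ∎

**Length-Free Learning Theorem.** *Assume realizability. For any adaptively chosen prompts, ProPO makes at most $N=115200\,d^3\iota^5/\beta^2$ probes. There is an event $\mathcal G$ of probability at least $1-\delta$ such that, for every $K$,*

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathrm{Reg}_K\big]\le\frac{15d}\beta\ln\big(1+16KT^2L^2\big)+3N+1.$$

*Proof.* Take $\mathcal G$ from Lemma 4. Let $\mathcal G_k\supseteq\mathcal G$ be the event that $\theta^*\in\mathcal E$ at the start of rounds $1,\dots,k$. It is determined before round $k$.

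Projection onto a convex set containing $\theta^*$ cannot increase the distance to $\theta^*$. Hence

$$\mathbf 1_{\mathcal G_{k+1}}\Phi_{k+1}\le\mathbf 1_{\mathcal G_k}\tilde\Phi_k.$$

Multiply Lemma 5 by $\mathbf 1_{\mathcal G_k}$, take expectations, and sum over $k$. The potential terms telescope to at most $\beta\Phi_1\le1$. Lemma 4 gives $\mathbb E\sum_kp_k\le N$.

Let $F_k$ be the value of $F$ at the start of round $k$. The matrix determinant lemma gives

$$\lambda_k=1-\frac{\det F_k}{\det F_{k+1}}\le\ln\frac{\det F_{k+1}}{\det F_k},$$

so $\sum_{k\le K}\lambda_k\le d\ln(1+16KT^2L^2)$. Therefore

$$\sum_{k=1}^K\mathbb E\Big[\mathbf 1_{\mathcal G_k}\big(v(x_k)-J_{x_k}(\pi_k)\big)\Big]\le\frac{15d}\beta\ln(1+16KT^2L^2)+2N+1.\tag{12}$$

Each gap is nonnegative, so $\mathbf 1_{\mathcal G_k}$ may be replaced by $\mathbf 1_{\mathcal G}$. The probes add at most $N$. ∎

**Corollary 1.** *Suppose the prompts are i.i.d., and let $\hat\pi$ be chosen uniformly from $\pi_1,\dots,\pi_K$. For a fresh prompt $x$, $K=\tilde O(d^3/(\beta^2\varepsilon))$ rewards suffice for*

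$$\mathbb E\big[\mathbf 1_{\mathcal G}(v(x)-J_x(\hat\pi))\big]=\beta\,\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{t=1}^T\mathrm{KL}\big(\hat\pi(\cdot|s_t)\,\|\,\pi^*(\cdot|s_t)\big)\Big]\le\varepsilon,$$

*where the states are generated by $\hat\pi$.*

*Proof.* The prompt $x_k$ is independent of $(\pi_k,\mathbf 1_{\mathcal G_k})$, so it can be replaced by $x$ in (12). Divide by $K$. The equality is (1) with the chain rule. ∎

**Remark 2.** The theorem tolerates small misspecification. Suppose the true mean reward is within $\beta\varepsilon$ everywhere of a realizable $\mathrm{RM}$, where $\varepsilon\le w^2\iota/25$. The bias in Lemma 1 then changes by at most $2\varepsilon$. Lemma 4 still holds because $0.483+1.08\cdot0.472<1$. In Lemma 5, the bound on $\mathbb EB^2$ becomes $400w^2V+8\varepsilon^2$. Every objective value moves by at most $\beta\varepsilon$. The regret bound therefore grows by at most $(2\varepsilon+56\varepsilon^2)\beta K\le3\beta\varepsilon K$.

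We now show that both terms of the bound are needed.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following statements hold, even when probes are free.*

*(a) Let $d,T\ge1$, $\beta\le1$ and $K\ge16d/\beta^2$. For every learner, including one that observes token-level rewards, some realizable instance with $A=2$ and $L=\sqrt d$ has*

$$\Pr\Big[\mathrm{Reg}_K\ge\frac{cd}\beta\ln\frac{K\beta^2}d\Big]\ge\frac34.$$

*(b) Let $\beta$ be sufficiently small and $K\ge\beta^{-2}$. For every learner, some realizable instance with $d,T=O(\ln(1/\beta))$, $A=\lceil\beta^{-2}\rceil$ and $L=1/\beta$ has*

$$\Pr\Big[\mathrm{Reg}_K\ge\frac c{\beta^2\ln^4(1/\beta)}\Big]\ge\frac34.$$

*Proof.* Both parts use a uniform base model and Bernoulli rewards.

*(a)* Present prompts $1,\dots,d$ cyclically. On prompt $i$, the first token $a_1\in\{0,1\}$ has feature $a_1\mathbf e_i$ and mean reward $1/2+\beta\theta_i^*a_1$. Later tokens have zero features and zero rewards. The instance is realizable, and token-level feedback reveals nothing beyond the total. Draw the $\theta_i^*$ independently and uniformly from $[-1/4,1/4]$.

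A *block* consists of visits $n+1,\dots,2n$ to one prompt $i$, where $n$ is a power of two in $[\beta^{-2},K/(2d)]$. There are at least $\frac d2\log_2(K\beta^2/d)$ disjoint blocks. Let $\bar\pi$ be the learner's average probability of $a_1=1$ in a block. By (1), Pinsker's inequality and convexity, the block has regret at least $2\beta n(\bar\pi-\pi^*(1|i))^2$.

Let $\omega\in\{0,1\}^{2n}$ list the rewards that token $1$ would receive on the first $2n$ visits, and let $P_u$ be its law when $\theta_i^*=u$. The Fisher information of this family is at most $32n\beta^2/3$. Cauchy–Schwarz therefore gives

$$\sum_\omega\sup_uP_u(\omega)\le1+\int_{-1/4}^{1/4}\sum_\omega|\partial_uP_u(\omega)|\,du\le1+\frac12\sqrt{\frac{32n\beta^2}3}\le3\beta\sqrt n.$$

Condition on the learner's randomness, the other coordinates of $\theta^*$, and the reward sequences of all other prompt-token pairs. Then $\bar\pi$ is a function of $\omega$. The logistic function has slope at least $1/5$ on $[-1/4,1/4]$. So, for each $\omega$, the values of $\theta_i^*$ with $|\bar\pi-\pi^*(1|i)|\le\varepsilon$ have prior mass at most $20\varepsilon$. Hence

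$$\Pr\big[|\bar\pi-\pi^*(1|i)|\le\varepsilon\big]\le60\,\varepsilon\beta\sqrt n.$$

Take $\varepsilon=1/(480\beta\sqrt n)$. Each block then has regret at least $2/(480^2\beta)$ with probability at least $7/8$. By Markov's inequality, at least half the blocks do so with probability at least $3/4$. Some fixed $\theta^*$ attains this probability.

*(b)* We adapt the construction of Weisz, Amortila and Szepesvári [15]. Use one prompt and $T=\lceil\log_2(1/\beta)\rceil$.

Normalized random sign vectors give $A$ unit vectors $n_a$ in dimension $O(\ln A)$ with $|\langle n_a,n_{a'}\rangle|\le1/5$ for $a\ne a'$. The unit vectors $u_a=(\sqrt{3/8},\sqrt{5/8}\,n_a)$ then have pairwise inner products in $[1/4,1/2]$. Define

$$\phi(s_t,a_t)=c_tu_{a_t},\qquad c_t=\prod_{j<t}\min\{\langle u_{a_j},u_{a_{j+1}}\rangle,1/2\}\le2^{1-t}.$$

For a secret token $g$, set

$$\theta^*=\frac{u_g}{4\beta},\qquad\mathrm{RM}(y)=\frac34+\beta\ln\frac{\pi_{\theta^*}(y)}{\pi_{\rm ref}(y)}.$$

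Then $\pi^*=\pi_{\theta^*}$ and $v=3/4$. Write $f=\langle u_g,\phi\rangle$. Comparing each log-normalizer with a maximum gives

$$\mathrm{RM}(y)=\frac34+\frac14\sum_t\Big(f(s_t,a_t)-\max_af(s_t,a)\Big)+r(y),\qquad0\le r(y)\le\beta T\ln A.$$

The sum lies in $[-2,0]$, so $\mathrm{RM}\in[0,1]$ for small $\beta$.

Suppose $y$ does not contain $g$. Then $f(s_{t+1},g)=f(s_t,a_t)\ge c_t/4$, while $f(s_{t+1},a)\le c_t/4$ for $a\ne g$. Also $\max_af(s_1,a)=1$. The sum thus telescopes to $f(s_T,a_T)-1$, and

$$0\le\mathrm{RM}(y)-\tfrac12\le\varepsilon:=2^{-T}+\beta T\ln A=O\big(\beta\ln^2(1/\beta)\big).$$

Let $K_0=\lfloor1/(200\varepsilon^2)\rfloor\le K$. Let $E_g$ be the event that none of the first $K_0$ submitted responses contains $g$, and that $\sum_{k\le K_0}\pi_k(y\text{ contains }g)\le K_0/4$.

If all rewards were fair coins, the learner would be independent of $g$. A response contains at most $T$ tokens. So for uniform $g$, the event $E_g$ would fail with probability at most $(K_0+4)T/A\le1/10$.

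Now give responses that avoid $g$ their true reward laws. The KL divergence from the fair-coin experiment over $K_0$ rounds is at most $4K_0\varepsilon^2$. By Pinsker's inequality, probabilities change by at most $1/10$. Restoring the true laws for the remaining responses does not affect $\Pr[E_g]$. Thus $\Pr[E_g]\ge0.8$ for some $g$.

Finally, $J(\pi_k)\le\frac12+\varepsilon+\frac12\pi_k(y\text{ contains }g)$. On $E_g$, the regret is therefore at least $K_0(1/8-\varepsilon)\ge K_0/10$ for small $\beta$. ∎

**Remark 3.** For $\delta\le1/4$, the events in Theorem 2 intersect $\mathcal G$ with probability at least $1/2$. The lower bounds thus apply to the quantity bounded in the main theorem. In particular, the optimal coefficient of $\ln K$ is $\Theta(d/\beta)$ at every response length, with or without token-level rewards.

### 3.2 ProPO implementation

**Algorithm 1 (ProPO).** Initialize $\theta=0$, $h=0$ and $\Lambda=F=L^{-2}I$. For each prompt:

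1. Draw two drafts $y^+,y^-$ from $\pi_\theta$ and check them for alarms.
2. If there is an alarm, replace the drafts by the output of PairSearch.
3. Submit one of the two responses at random, and compute $(z,e)$ by (4).
4. Apply (8) if there was an alarm, and (7) otherwise.
5. Project $\theta$ onto $\mathcal E$ in the norm $\|\cdot\|_F$.

The algorithm does not need to know $K$. It accesses $\pi_{\rm ref}$ and $\phi$ only at prefixes that it generates.

After factoring $\Lambda$, generating and checking one completion takes $O(TAd^2+T^2d)$ arithmetic operations. An ordinary round uses two completions. A probe round uses $O(T)$ completions in expectation, by Lemma 3. Each round also needs $O(d^3)$ matrix operations and one projection onto an ellipsoid. The projection reduces to one-dimensional root finding, and we treat it as exact, as is usual for online Newton methods. Between rounds, only two vectors and two $d\times d$ matrices are stored.

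## 4 Survey of Guarantees for RL in LLMs

We group earlier methods using the two categories of [1].

### 4.1 Zero-reward Approaches

**PPO, GRPO, RLOO, ReMax and TRePO [1–5]:** The analysis in [1] identifies the expected gradient underlying these methods. It gives no convergence rate or global guarantee.

**Outcome-based RL under coverage [8, 9, 10]:** Jia, Rakhlin and Xie, and later Ren and Xie, study offline learning. Chen, Jia, Rakhlin and Xie learn online with $\tilde O(C_{\rm cov}T^3/\varepsilon^2)$ episodes, where $C_{\rm cov}$ is a coverability coefficient. These results allow general function classes and random transitions. Our bound is specific to softmax policies, and it has neither $C_{\rm cov}$ nor a power of $T$.

**XPO [11]:** This method assumes realizability of $\pi^*$ in a general policy class. Its guarantee depends on a response-level exploration coefficient, and it solves a nonconvex problem in each round.

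**Optimistic KL-regularized RL [16]:** Zhao et al. obtain logarithmic regret in terms of the eluder dimension of the reward class. Applied to whole responses, this would require an eluder bound for sums of $T$ log-normalizers and a sampler for an optimistic distribution over responses. ProPO needs neither.

**Multi-turn spanner sampling [12]:** This method uses essentially our realizability assumption. We reduce its polynomial dependence on length to a polylogarithmic one, remove repeated reward queries at stored prefixes, allow adversarial prompts, and obtain the optimal coefficient of $\ln K$. Their method also handles random transitions with resets and very large action sets, which ours does not.

### 4.2 Partial-reward Approaches

**RTO and PRIME [6, 7]:** These methods use $\beta\ln(\pi/\pi_{\rm ref})$ as a token-level reward, following the identity behind DPO [17]. He et al. regard it as heuristic that such a signal can be learned from response-level labels. Corollary 1 proves a version of this claim under realizability, for data collected by ProPO. The token-level error, measured in KL and summed over the whole response, becomes small after a number of labels polylogarithmic in $T$.

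## 5 Potential Impacts and Future Work

### 5.1 Potential Impacts

**The cost of credit assignment:** For softmax policies, the amount of feedback needed is governed by the number of parameters and the strength of regularization. Longer responses cost computation, but they cost almost no additional rewards.

**The role of branching:** TRePO [1] and VinePPO [18] branch from prefixes and score the branches to estimate values. ProPO branches without scoring, in order to decide which single response is worth a reward. On the instance of Remark 1, this use of branching saves an exponential number of rewards.

### 5.2 Limitations and future work

The features are fixed, so the theorem does not cover training that changes the representation. Lemma 1 uses the fact that the next state is determined by the chosen token. Multi-turn tasks with random replies need a different argument.

The guarantee is an expectation over an event of probability at least $1-\delta$. Probes are charged the full reward range but no KL penalty. The comparison with token-level rewards concerns the worst-case leading term, and dense rewards may still help on particular tasks or during start-up.

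The constants are large, and we report no experiments. The optimal power of $d$ in the start-up term remains open.

## 6 Related Work

**Aggregate feedback:** Learning from episode totals has been studied in tabular and linear MDPs [19, 20, 21]. Those results constrain the transitions through a small state space or a low-rank structure. Here the state space is the full tree of prefixes, and the features of successive states need not be related.

**Linear optimal values:** Without regularization, a linear optimal action-value function does not ensure polynomial sample complexity [15]. The observation that KL regularization makes later errors second order is central to [12], and Lemma 1 is a pathwise form of it. Descending to a deepest uncertain state follows ideas for deterministic systems in [22, 23]. The new ingredients are the alarm rule, its length-free moment bounds, and the conversion of every alarm into a low-bias measurement.

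**Regression on reward differences:** The residual in (4) is related to REBEL [24]. Using randomization to cancel an unknown prompt value comes from semiparametric bandits [25]. Update (7) and its potential follow the online Newton step [26]. The passage from (6) to higher moments is the classical energy inequality for increasing processes [27].
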